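# A Short Consistency Proof for Bayesian Moment Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Duan et al. (2020) that Bayesian moment matching (BMM) is consistent in the binary naïve Bayes model. If the two class-conditional distributions are known and distinct, the BMM mean converges almost surely to the true class probability, for every Beta prior and every true value in $[0,1]$. One integration by parts shows that $\alpha\beta/(\alpha+\beta+1)$ never decreases when BMM updates $Beta(\alpha,\beta)$. Adding its reciprocal to a Kullback–Leibler divergence then gives a nonnegative supermartingale. The proof needs no stochastic approximation theorem and no lower bound on the growth of the precision $\alpha+\beta$.

## 1. Introduction

Exact Bayesian learning with hidden variables produces posteriors whose descriptions grow with the data. Bayesian moment matching keeps the description small: after every observation, it replaces the posterior by a member of a fixed family with the same low-order moments. Each replacement discards information, so one must ask whether the estimates still approach the truth. In their work on initializing SAT solvers, Duan et al. (2020) answered this question for the naïve Bayes model. Their proof treats BMM as a stochastic approximation (SA) and verifies the four conditions of a convergence theorem of Chen & Ryzhov (2020).

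**The Step Size Problem.** The mean of the current belief $Beta(\alpha_n,\beta_n)$ moves with step size $1/(\tau_n+1)$, where $\tau_n=\alpha_n+\beta_n$. Standard SA arguments require the steps to have a divergent sum and a convergent sum of squares. The first property is easy to establish. The second is harder, because $\tau_n$ is random, is coupled to the mean, and can decrease. The mean may also come close to $0$ or $1$, where its drift vanishes.

**A Potential Function for BMM.** We handle both difficulties with the function

$$
W=\mathrm{KL}\Big(\theta\,\Big\|\,\frac{\alpha}{\alpha+\beta}\Big)+\frac{\alpha+\beta+1}{\alpha\beta},
$$

where $\theta$ is the true parameter and KL is the divergence between Bernoulli distributions. The linearized change in the first term has nonpositive expectation. The linearization error is at most the decrease in the second term, whichever observation arrives. Hence $W$ is a supermartingale from the first step onward.

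### 1.1. Contributions

1. **A Monotone Quantity.** We derive an exact identity for one BMM step with a Beta prior and an affine likelihood. It writes the increase of $\alpha\beta/(\alpha+\beta+1)$ as a sum of two nonnegative terms. (Section 3)

2. **A Direct Consistency Proof.** We deduce the theorem of Duan et al. (2020) for the unmodified algorithm, assuming only that the class-conditional distributions differ. The one substantial external result is that nonnegative supermartingales converge. (Section 4)

## 2. Bayesian Moment Matching

**Problem Setup.** A hidden bit $Z$ has unknown probability $\theta=P(Z=0)$. An observed bit $\mathcal I$ has known conditional probabilities $c_1=P(\mathcal I=0\mid Z=0)$ and $c_2=P(\mathcal I=0\mid Z=1)$. The data $\mathcal I_1,\mathcal I_2,\dots$ are thus i.i.d. with $P(\mathcal I_n=0)=\pi(\theta)$, where

$$
\pi(x)=c_1x+c_2(1-x).
$$

BMM starts from $Beta(\alpha_0,\beta_0)$. At step $n+1$ it multiplies the density of $Beta(\alpha_n,\beta_n)$ by the likelihood, which is $\pi(x)$ if $\mathcal I_{n+1}=0$ and $1-\pi(x)$ otherwise, and normalizes. It then takes $Beta(\alpha_{n+1},\beta_{n+1})$ to have the same first two moments as this posterior.

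For $X\sim Beta(\alpha,\beta)$ we write

$$
\tau=\alpha+\beta,\qquad \mu=\frac{\alpha}{\tau},\qquad h=\mu(1-\mu),\qquad v=\operatorname{Var}X=\frac{h}{\tau+1}.
$$

A subscript $n$ denotes the value after $n$ observations. In this notation,

$$
\mathbb E[X(1-X)]=h-v=\tau v. \tag{1}
$$

Any density on $(0,1)$ with mean $m$ has variance strictly between $0$ and $m(1-m)$. The matching Beta distribution therefore exists and is unique, and $\alpha_n,\beta_n>0$ for all $n$.

**Consistency Analysis.** The result we prove is the following.

**Theorem 1** (Duan et al., 2020). *Let $c_1,c_2\in[0,1]$ with $c_1\ne c_2$, let $\theta\in[0,1]$, and let $\alpha_0,\beta_0>0$. Then $\Pr(\lim_{n\to\infty}\mu_n=\theta)=1$.*

The original statement leaves the condition $c_1\neq c_2$ implicit. It cannot be dropped: if $c_1=c_2$, the likelihood is constant and $\mu_n=\mu_0$ for all $n$.

## 3. A Monotone Quantity for BMM

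This section concerns a single update and is deterministic. Define

$$
Q=\tau^2v=\frac{\alpha\beta}{\alpha+\beta+1}.
$$

As an example, take $c_1=2/3$, $c_2=1/3$ and the prior $Beta(1,2)$. Observing $0$ lowers $\tau$ from $3$ to $56/19$, but raises $Q$ from $1/2$ to $49/95$. The next lemma shows that $Q$ rises whenever the mean moves.

**Lemma 2.** *Apply one BMM step to $Beta(\alpha,\beta)$ with an affine likelihood $L$ that is positive on $(0,1)$ and has slope $b$. Mark the updated quantities by primes and put $\delta=\mu'-\mu$. Then*

$$
\text{(a)}\quad \delta=\frac{bv}{L(\mu)},\qquad\quad
\text{(b)}\quad \tau'\le\tau+1,\qquad\quad
\text{(c)}\quad \frac{\delta^2}{hh'}\le\frac1Q-\frac1{Q'}.
$$

*Proof.* Let $\mathbb E$ and $\mathbb E'$ denote expectation under the old and new Beta distributions. Since $L(x)=L(\mu)+b(x-\mu)$, moment matching says that every polynomial $f$ of degree at most two satisfies

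$$
\mathbb E'f(X)=\frac{\mathbb E[f(X)L(X)]}{L(\mu)}=\mathbb Ef(X)+\frac{b}{L(\mu)}\,\mathbb E[(X-\mu)f(X)]. \tag{2}
$$

(a) Take $f(x)=x$ in (2).

(b) Since $L(x)=L(1)x+L(0)(1-x)$, the exact posterior is a mixture of $Beta(\alpha+1,\beta)$ and $Beta(\alpha,\beta+1)$. Under each component, by (1), the mean of $X(1-X)$ is $\tau+1$ times the variance. It is therefore at most $\tau+1$ times the mean of $(X-\mu')^2$. Averaging over the components gives $\tau'v'\le(\tau+1)v'$.

(c) Take $f(x)=2x(1-x)-\tau(x-\mu)^2$. Because $\alpha(1-x)-\beta x=-\tau(x-\mu)$,

$$
(x-\mu)f(x)\,x^{\alpha-1}(1-x)^{\beta-1}=\frac{d}{dx}\Big[(x-\mu)^2x^\alpha(1-x)^\beta\Big].
$$

The bracket vanishes at $0$ and $1$, so the last term of (2) is zero and $\mathbb E'f(X)=\mathbb Ef(X)$. By (1), this equality reads

$$
2\tau'v'-\tau(v'+\delta^2)=\tau v.
$$

Multiplying by $\tau$ and completing the square gives

$$
Q'-Q=\tau^2\delta^2+(\tau'-\tau)^2v'. \tag{3}
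$$

Drop the last term and divide by $QQ'$ to obtain

$$
\frac1Q-\frac1{Q'}\ge\frac{\delta^2}{(\tau'v)(\tau'v')}\ge\frac{\delta^2}{hh'}.
$$

The final step uses $\tau'v\le(\tau+1)v=h$, from (b), and $\tau'v'\le h'$, from (1). ∎

Part (a) is the mean update in Eq. (1) of Duan et al. (2020). Indeed, for $L(x)=px+q(1-x)$ it can be written as $\delta=\frac1{\tau+1}\big(\frac{p\alpha}{p\alpha+q\beta}-\mu\big)$.

## 4. Consistency of BMM

*Proof of Theorem 1.* For $0<x<1$ let

$$
D(x)=\theta\log\frac\theta x+(1-\theta)\log\frac{1-\theta}{1-x},\qquad
g(x)=\frac{dD}{dx}=\frac{1-\theta}{1-x}-\frac\theta x=\frac{x-\theta}{x(1-x)},
$$

with $0\log0=0$. The function $D$ is convex and tends to $0$ as $x\to\theta$. Integrating $g$ from $\theta$ and using $x(1-x)\le1/4$ gives Pinsker's inequality $D(x)\ge2(x-\theta)^2$. These facts also hold for $\theta\in\{0,1\}$. Put

$$
W_n=D(\mu_n)+\frac1{Q_n},\qquad \delta_n=\mu_{n+1}-\mu_n,\qquad \mathcal F_n=\sigma(\mathcal I_1,\dots,\mathcal I_n).
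$$

Each $W_n$ is nonnegative and takes finitely many values, so it is integrable.

**One Step.** By convexity,

$$
\begin{aligned}
D(\mu_{n+1})-D(\mu_n)&\le g(\mu_{n+1})\delta_n\\
&=g(\mu_n)\delta_n+\delta_n^2\Big[\frac{\theta}{\mu_n\mu_{n+1}}+\frac{1-\theta}{(1-\mu_n)(1-\mu_{n+1})}\Big]\\
&\le g(\mu_n)\delta_n+\frac{\delta_n^2}{h_nh_{n+1}},
\end{aligned}
$$

since both denominators in the bracket are at least $h_nh_{n+1}$. Lemma 2(c) now yields

$$
W_{n+1}\le W_n+g(\mu_n)\delta_n. \tag{4}
$$

**Drift.** Let $\Delta=c_1-c_2$. As $\Delta\ne0$, the likelihoods $\pi$ and $1-\pi$ are positive on $(0,1)$. Their slopes are $\Delta$ and $-\Delta$, so Lemma 2(a) gives

$$
\mathbb E[\delta_n\mid\mathcal F_n]
=\Delta v_n\Big[\frac{\pi(\theta)}{\pi(\mu_n)}-\frac{1-\pi(\theta)}{1-\pi(\mu_n)}\Big]
=\frac{\Delta^2v_n(\theta-\mu_n)}{\pi(\mu_n)(1-\pi(\mu_n))}. \tag{5}
$$

The last denominator is at most $1/4$. Also $g(\mu_n)v_n=(\mu_n-\theta)/(\tau_n+1)$, and $\tau_n\le\tau_0+n$ by Lemma 2(b). Hence (4) implies

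$$
\mathbb E[W_{n+1}\mid\mathcal F_n]\le W_n-\frac{4\Delta^2(\mu_n-\theta)^2}{\tau_0+n+1}. \tag{6}
$$

**Convergence.** A nonnegative supermartingale converges almost surely to a finite limit (Williams, 1991, Chapter 11). By (6), this applies to $W_n$. The positive sequence $1/Q_n$ is nonincreasing by Lemma 2(c), so $D(\mu_n)$ also converges almost surely.

Taking expectations in (6) and summing gives

$$
\mathbb E\sum_{n\ge0}\frac{(\mu_n-\theta)^2}{\tau_0+n+1}\le\frac{W_0}{4\Delta^2}<\infty.
$$

The sum is thus almost surely finite. Since the harmonic series diverges, almost surely some subsequence of $\mu_n$ tends to $\theta$. The limit of $D(\mu_n)$ is therefore $0$, and $2(\mu_n-\theta)^2\le D(\mu_n)$ gives $\mu_n\to\theta$. ∎

**Remark (General Observations).** The same proof covers i.i.d. data with density $f_\theta=\theta f_1+(1-\theta)f_2$, where $f_1,f_2$ are known densities of two distinct distributions. For almost every observation $y$, the likelihood $xf_1(y)+(1-x)f_2(y)$ satisfies the hypotheses of Lemma 2, so (4) still holds. With $m_n=\mu_nf_1+(1-\mu_n)f_2$, equation (5) becomes

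$$
\mathbb E[\delta_n\mid\mathcal F_n]=v_n\int\frac{(f_1-f_2)f_\theta}{m_n}=v_n(\theta-\mu_n)\int\frac{(f_1-f_2)^2}{m_n}.
$$

The integrals run over $\{f_1+f_2>0\}$ and are finite because $|f_1-f_2|\le m_n/h_n$. By Cauchy–Schwarz, the last integral is at least $\|f_1-f_2\|_1^2>0$. Thus (6) holds with this constant in place of $4\Delta^2$. Integrability of $W_n$ follows from (6) by induction, and the convergence step is unchanged.

## 5. Related Work

Theorem 1 is due to Duan et al. (2020), whose proof is the only earlier one we know of. It appears in their supplemental material and relies on the general theory of Chen & Ryzhov (2020), which views approximate Bayesian inference as SA with a bias term. Our description of that proof follows the main text of Duan et al.; we have not examined its details and use none of its lemmas.

In the mixture literature, the same algorithm is called the probabilistic editor. Smith & Makov (1978) used SA to prove consistency of the related quasi-Bayes rule, which has the same mean update but sets $\tau_n=\tau_0+n$, so that the step sizes are deterministic. Hjort & Titterington (2026) study the asymptotic variance of the probabilistic editor for two known densities. Their treatment is explicitly informal: it takes the precision to be of order $n$ and refers to Smith and Makov for convergence of the mean. The remark in Section 4 proves that convergence without the growth assumption.

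Several of our tools are borrowed. The KL divergence is used to analyze Newton's recursive mixture estimator, which has prescribed step sizes, by Ghosh & Tokdar (2006) and Martin & Ghosh (2008). The passage from (6) to convergence is the familiar argument of Robbins & Siegmund (1971), here without error terms. The integration by parts in Lemma 2(c) is the Stein identity for the Beta distribution (Goldstein & Reinert, 2013; Döbler, 2015) with test function $(x-\mu)^2$. Equivalently, $f-\mathbb Ef(X)$ is a Jacobi polynomial of degree two and so is orthogonal to every affine likelihood. To our knowledge, identity (3) and the use of $1/Q$ to absorb the linearization error are new.

## 6. Conclusion

For two known and distinct class-conditional distributions, the consistency of BMM follows from one identity and one supermartingale. An affine likelihood leaves the expectation of a particular quadratic unchanged, and matching two moments preserves that expectation. This bounds the squared movement of the mean by a telescoping quantity, which replaces the analysis of squared step sizes. The argument concerns a single mixing weight and makes no claim about the multivariate BMM update used for SAT formulas.
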